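# Lower Bounds on Approximate Linear Formulations for the 2-class Single-group Classification Problem in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $m$ blue and red points in $\mathbb R^d$, the 2-class single-group classification problem asks for a largest subset whose colours can be separated by a hyperplane. For fixed $d$, listing all hyperplanes describes the associated polytope with $O(m^d)$ inequalities. We show that an exponent proportional to $d$ is needed even for crude approximations, if one linear relaxation, with arbitrary additional variables, must serve all 0/1 weightings of the points. For every $\varepsilon>0$, every large fixed $d$ and all large $m$, there are instances on which relaxations with $m^{c(\varepsilon)d}$ inequalities have integrality ratio at least $2-\varepsilon$. Ratio 2 is trivial. For the number of outliers, relaxations with $m^{cd}$ inequalities have worst-case ratio at least $m^c$, where $c>0$ is absolute. Finally, for fixed $d\ge2$ and samples from two overlapping densities, exact linear formulations need $m^{d/2+1/(2d)-o(1)}$ inequalities with high probability.

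*Keywords:* classification, extended formulations, polyhedral combinatorics

## 1 Introduction

Training data can seldom be separated by a hyperplane, so one looks for a hyperplane that misclassifies few samples. This paper studies how large a linear program must be in order to give useful bounds for this task.

An instance $\mathcal I$ consists of distinct points $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^d$, each coloured blue or red. A subset is *separable* if some affine function is positive on its blue points and negative on its red points. The *2-class single-group classification problem* asks for a largest separable subset, and the discarded points are the *outliers*. We write $P_{\mathcal I}\subseteq\mathbb R^m$ for the convex hull of the incidence vectors of the separable subsets.

Bertsimas and Shioda [3] proposed a big-$M$ model for a more general problem, and Corrêa, Delle Donne, and Marenco [8] studied its facets. The related feasible subsystem polytope is treated in [1]. Corrêa, Blaum, Marenco, Koch, and Mydlarz [7] introduced a pure binary formulation of the single-group problem, with one *$S,T$-inequality* for each inseparable subset. They asked whether such polyhedral information can lead to efficient methods.

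The known options lie at two extremes. The big-$M$ model has $O(m)$ constraints, but its relaxation is very weak. The $S,T$-inequalities estimate the number of outliers within a factor $d+2$, but there can be order $m^{d+2}$ of them. It is natural to seek a strong relaxation of size $f(d)\,m^{O(1)}$, possibly with additional variables. We prove that none exists. Up to size $m^{\Omega(d)}$, no linear relaxation improves on the trivial worst-case ratio by a constant.

Earlier lower bounds do not address this question. If $d$ is part of the input, beating ratio 2 is NP-hard [12]. For fixed $d$, Munteanu, Omlor, and Phillips [19] prove conditional time lower bounds of nearly $m^d$ for the exact problem and nearly $\varepsilon^{-d}$ for error $\varepsilon m$. Constant relative error, however, is achievable in time linear in $m$ [16], so our results separate linear formulations from algorithms. Unconditional bounds on approximate formulations are known for constraint satisfaction problems [6,15], and have recently become exponential or nearly so [14,20]. If each Boolean variable is encoded by one dimension, they give a bound that depends on $d$ alone.

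We follow the plan of [6,11,15], which is to approximate a small nonnegative factorization by nonnegative functions of few variables. The gadgets used there have unbounded VC-dimension, so they cannot be realized by points and halfspaces in fixed dimension. We use a real inner product in ten dimensions instead. A related integer gadget appears in [13]. Our main tool is a multiscale decomposition theorem for this gadget.

Section 2 states the results, and Section 3 proves the decomposition theorem. Section 4 constructs the hard instances, Section 5 treats random data, and Section 6 lists open questions.

## 2 Linear relaxations and lower bounds

A *linear relaxation of size $\rho$* is a set $Q\supseteq P_{\mathcal I}$ that is the projection onto $\mathbb R^m$ of a polyhedron defined by $\rho$ inequalities and any number of equations. Its coefficients are real and may depend on $\mathcal I$ in any way. For a *subsample* $W\subseteq[m]$, put $z(W)=\sum_{i\in W}z_i$ and

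$$\mathrm{opt}(W)=\max_{z\in P_{\mathcal I}}z(W),\qquad \mathrm{lp}_Q(W)=\sup_{z\in Q}z(W).$$

As usual for extended formulations, we consider a family of objectives, since a single objective can be settled by a single inequality.

The cube $[0,1]^m$ satisfies $\mathrm{lp}_Q(W)\le2\,\mathrm{opt}(W)$, because the larger colour class is separable. At the other extreme, let $Z$ be the set of the $O(m^d)$ vectors that record the points classified correctly by an affine function not vanishing on the sample. Then

$$P_{\mathcal I}=\{z:\ 0\le z\le z'\text{ for some }z'\in\mathrm{conv}(Z)\},\tag{1}$$

which is an exact formulation of size $O(m^d)$.

**Theorem 2.1** *For every $\varepsilon>0$ there are $c>0$ and $d_0$ with the following property. For $d\ge d_0$ and $m\ge m_0(d,\varepsilon)$, there is an instance with $m$ points in $\mathbb R^d$ such that every linear relaxation $Q$ of size at most $m^{cd}$ admits a nonempty subsample $W$ with*

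$$\mathrm{opt}(W)\le(\tfrac12+\varepsilon)|W|\qquad\text{and}\qquad\mathrm{lp}_Q(W)\ge(1-\varepsilon)|W|.$$

The $S,T$-inequality of an inseparable set $W$, with colour classes $S$ and $T$, is $z(W)\le|W|-1$. By Kirchberger's theorem, minimal inseparable sets have at most $d+2$ points. If $z\in[0,1]^m$ satisfies their inequalities, then deleting the points with $1-z_i\ge1/(d+2)$ leaves a separable set. This gives the factor $d+2$ for the number of outliers. Much smaller relaxations lose a polynomial factor.

**Theorem 2.2** *There are absolute constants $c>0$ and $d_0$ with the following property. For $d\ge d_0$ and $m\ge m_0(d)$, there is an instance with $m$ points in $\mathbb R^d$ such that every linear relaxation $Q$ of size at most $m^{cd}$ admits a minimal inseparable set $W$ with*

$$\mathrm{lp}_Q(W)\ge|W|-m^{-c}.$$

In particular, the smallest linear relaxation that implies all $S,T$-inequalities has worst-case size $m^{\Theta(d)}$.

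The instances in these two theorems are specially built and are not in general position. For more accurate relaxations, the exponent is proportional to $d$ even on random data, such as two nondegenerate Gaussian clusters.

**Theorem 2.3** *Fix $d\ge2$ and a distribution of coloured points in $\mathbb R^d$. Assume that it has a density which, for both colours, is bounded away from zero on a common cube. For $m$ independent samples, the following holds with probability $1-o(1)$. Every linear relaxation $Q$ satisfying*

$$\mathrm{lp}_Q(W)\le\mathrm{opt}(W)+m^{1/2-1/(2d)}\quad\text{for all }W$$

*has size $\Omega\big(m^{d/2+1/(2d)}/\log^{6d+1}m\big)$.*

For this accuracy the exponent is optimal to within $1/2$. Indeed, by Haussler's packing lemma (see [17]), some $O((m/\delta)^d)$ members of $Z$ approximate all members within Hamming distance $\delta$. Keep only these in (1), and allow $z$ to exceed $z'$ by a nonnegative vector of sum at most $\delta$. For $\delta=m^{1/2-1/(2d)}$ the size is $O(m^{(d+1)/2})$.

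All three proofs start from the standard factorization of slacks.

**Lemma 2.4 ([5,22])** *Let $Q$ have size $\rho$, and let $\mathrm{lp}_Q(W)\le\tau_W<\infty$ for all $W$ in some family. There are nonnegative functions $\alpha_r,\beta_r$ such that*

$$\tau_W-z(W)=\sum_{r=0}^{\rho}\alpha_r(W)\beta_r(z)$$

*for all these $W$ and all incidence vectors $z$ of separable sets.*

**Proof.** Fix a preimage of each $z$ in the polyhedron. Let $\beta_r(z)$ be its slack in the $r$th inequality, and let $\beta_0=1$. Farkas' lemma supplies the multipliers $\alpha_r(W)$. ∎

## 3 Decomposing a nonnegative factorization

Fix $n\ge1$. Constants in this section depend only on $n$. Let $\Omega=([0,1)^{10}\times[0,1))^n$. For $A=(a_i,b_i)_{i\le n}$ and $H=(h_i,w_i)_{i\le n}$ in $\Omega$, define $g(A,H)\in\mathbb R^n$ by

$$g_i(A,H)=\langle a_i,h_i\rangle+b_i-w_i .$$

Later, $A$ will specify a subsample and $H$ a classifier.

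For a bounded Borel function $M$ on $\Omega^2$, extended by zero, and for $\theta\in\mathbb R^n$, put

$$\mathcal TM(\theta)=\int M\big((a,b),(h,w)\big)\,da\,db\,dh,\qquad\text{where }w_i=\langle a_i,h_i\rangle+b_i-\theta_i .$$

This is the density of the image of $M\,dA\,dH$ under $g$. It vanishes outside $[-1,11]^n$, and it takes values in $[0,1]$ if $M$ does. Write $(u\otimes v)(A,H)=u(A)v(H)$. The function $\mathcal T(u\otimes v)$ is continuous, since the integral over $b$ is a correlation of two bounded functions with compact support.

For $\mathbf j\in\mathbb Z_{\ge0}^n$ let $|\mathbf j|=\sum_i j_i$. Fix an integer $\Lambda\ge2$ so large that

$$2\cdot143^n\sum_{\mathbf j\ne0}\Lambda^{-|\mathbf j|}\le1.\tag{2}$$

**Theorem 3.1** *Let $M:\Omega^2\to[0,1]$ be a sum of $\rho$ products $u\otimes v$ of Borel functions $\Omega\to[0,1]$. For every integer $N\ge0$ there are nonnegative $C^1$ functions $F_{\mathbf j}$ on $\mathbb R^n$, indexed by $|\mathbf j|\le N$, such that everywhere*

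$$\Big|\mathcal TM-\sum_{\mathbf j}F_{\mathbf j}\Big|\le\rho\Lambda^{-N}\qquad\text{and}\qquad|\partial_iF_{\mathbf j}|\le C\Lambda^{2j_i}\quad(i\le n).$$

The derivative bound does not involve $\rho$. Since $|\mathbf j|\le N$, each $F_{\mathbf j}$ can vary quickly in only a few coordinates.

A *$\mathbf j$-cell* is a subset of $\Omega$ obtained by confining each $a_i$ to one half-open grid cube of side $\Lambda^{-j_i}$, with $b$ unrestricted. There are $\Lambda^{10|\mathbf j|}$ such cells. We first treat functions that do not concentrate on small cells, using a Fourier estimate of the kind familiar from Falconer's distance problem.

**Lemma 3.2** *Let $u,v:\Omega\to[0,1]$ be Borel. Suppose that, for every $\mathbf j$, their averages on every $\mathbf j$-cell are at most $\alpha\Lambda^{2|\mathbf j|}$ and $\beta\Lambda^{2|\mathbf j|}$, respectively. Then $p=\mathcal T(u\otimes v)$ is $C^1$, and $|\partial_ip|=O(\alpha\beta)$ for all $i$.*

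**Proof.** Write $\mathrm e(x)=\exp(-2\pi\sqrt{-1}\,x)$. Then

$$\hat p(\xi)=\iint u(A)v(H)\,\mathrm e(\langle\xi,g(A,H)\rangle)\,dA\,dH .$$

Let $j_i\ge0$ be the least integer with $L_i:=\Lambda^{j_i}\ge|\xi_i|$. Let $a^0$ and $h^0$ be the lower corners of the $\mathbf j$-cells containing $A$ and $H$. We have

$$\sum_i\xi_i\langle a_i,h_i\rangle=\sum_i\xi_i\langle a_i^0,h_i^0\rangle+\langle X(a),Y(h)\rangle,$$

where $X=(\xi_i(a_i-a_i^0),\,a_i^0)_i$ and $Y=(h_i,\,\xi_i(h_i-h_i^0))_i$ lie in $[-1,1]^{20n}$.

Expand $\mathrm e(\langle X,Y\rangle)=\sum_\nu\lambda_\nu X^\nu Y^\nu$ as a power series, so that $\sum_\nu|\lambda_\nu|=\exp(40\pi n)$. Each term of the resulting expansion of $\hat p(\xi)$ is $\lambda_\nu$ times a bilinear form in two vectors indexed by cells, with matrix

$$E=\Big(\mathrm e\big(\textstyle\sum_i\xi_i\langle a_i^0,h_i^0\rangle\big)\Big)_{a^0,h^0}.$$

The entries of the first vector are bounded in modulus by the integrals of $u$ over the cells. These integrals are at most $\alpha\Lambda^{-8|\mathbf j|}$ and sum to at most $\alpha$. Hence that vector has Euclidean norm at most $\alpha\Lambda^{-4|\mathbf j|}$. Likewise, the second has norm at most $\beta\Lambda^{-4|\mathbf j|}$.

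The matrix $E$ is the tensor product, over $i$, of ten copies of $(\mathrm e(\xi_ist/L_i^2))_{0\le s,t<L_i}$. The large sieve inequality [18] states that a matrix $(\mathrm e(sx_t))$ with $0\le s<L$ has squared operator norm at most $L+1/\delta$ if the numbers $x_t$ are $\delta$-separated modulo 1. For $L_i>1$ we may take $\delta=|\xi_i|/L_i^2>1/(\Lambda L_i)$. Thus $\|E\|=O(\Lambda^{5|\mathbf j|})$, and

$$|\hat p(\xi)|\le O(\alpha\beta)\,\Lambda^{-3|\mathbf j|}\le O(\alpha\beta)\prod_i\max(1,|\xi_i|)^{-3}.$$

Therefore $\int(1+|\xi|)|\hat p(\xi)|\,d\xi=O(\alpha\beta)$, and Fourier inversion proves the lemma. ∎

For general functions we use a Calderón–Zygmund stopping argument. It plays the role of the decomposition into blockwise-dense rectangles in [11,15]. Let $\mathcal A_{\mathbf j}p(\theta)$ be the average of $p$ over the box with centre $\theta$ and half-widths $12\Lambda^{-2j_i}$.

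**Lemma 3.3** *Let $u,v:\Omega\to[0,1]$ be Borel, let $p=\mathcal T(u\otimes v)$, and let $N\in\mathbb Z$. There are nonnegative $C^1$ functions $f_{\mathbf j}$, indexed by $|\mathbf j|\le N$, with*

$$0\le p-\sum_{\mathbf j}f_{\mathbf j}\le\Lambda^{-N}\qquad\text{and}\qquad|\partial_if_{\mathbf j}|\le C\Lambda^{2j_i}\mathcal A_{\mathbf j}p .$$

**Proof.** We use induction on $N$. For $N<0$ the empty family works, since $p\le1$. Let $N\ge0$, $\alpha=\int u$ and $\beta=\int v$.

*Splitting.* Call an $\mathbf s$-cell *heavy for $u$* if the average of $u$ on it exceeds $\alpha\Lambda^{2|\mathbf s|}$. At most a fraction $\Lambda^{-2|\mathbf s|}$ of the $\mathbf s$-cells are heavy, and the $0$-cell is not. Enumerate the nonzero vectors $\mathbf s$. Label each point of $\Omega$ by the first $\mathbf s$ for which its cell is heavy, or by $0$ if there is none. Let $u_{\mathbf s}$ equal $u$ on the points with label $\mathbf s$ and zero elsewhere. Define $v_{\mathbf s}$ in the same way. Then

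$$u\otimes v=u_0\otimes v_0+\sum_{\mathbf s\ne0}\big(u_{\mathbf s}\otimes v+u_0\otimes v_{\mathbf s}\big).\tag{3}$$

Set $f_0=\mathcal T(u_0\otimes v_0)$. Lemma 3.2 gives $|\partial_if_0|=O(\alpha\beta)$. On $[-1,11]^n$, which contains the support of $f_0$, we have $\mathcal A_0p=24^{-n}\alpha\beta$. This proves the derivative bound for $f_0$ and determines $C$.

*Rescaling.* Consider one of the two terms of (3) with index $\mathbf s\neq0$, and put $r_i=\Lambda^{-s_i}$. Every $(A,H)$ can be written uniquely as

$$\begin{aligned}a_i&=a_i^0+r_ia_i', & b_i+r_i\langle a_i',h_i^0\rangle&=b_i^0+r_i^2b_i',\\ h_i&=h_i^0+r_ih_i', & w_i-r_i\langle a_i^0,h_i'\rangle&=w_i^0+r_i^2w_i',\end{aligned}$$

where $a^0,h^0$ are corners of $\mathbf s$-cells, $b_i^0,w_i^0\in r_i^2\mathbb Z$, and $A',H'\in\Omega$. Direct substitution gives

$$g_i(A,H)=\zeta_i+r_i^2\,g_i(A',H'),\qquad\zeta_i=\langle a_i^0,h_i^0\rangle+b_i^0-w_i^0 .$$

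Cut the term into *pieces* according to $(a^0,h^0,b^0,w^0)$. In the primed coordinates, each piece is again a product $u'\otimes v'$ of functions $\Omega\to[0,1]$. Its contribution to $p(\theta)$ is

$$\Lambda^{-22|\mathbf s|}\,\mathcal T(u'\otimes v')(\theta'),\qquad\theta_i'=(\theta_i-\zeta_i)/r_i^2.\tag{4}$$

Apply the induction hypothesis, with $N-|\mathbf s|$, to each piece, and call the resulting functions $f'$. For $0<|\mathbf j|\le N$, define $f_{\mathbf j}(\theta)$ as the sum of $\Lambda^{-22|\mathbf s|}f'_{\mathbf j-\mathbf s}(\theta')$ over the finitely many nonzero pieces with $\mathbf s\le\mathbf j$.

By the chain rule, the $i$th derivative of each summand is at most $C\Lambda^{2j_i}$ times the $\mathcal A_{\mathbf j}$-average of (4), in absolute value. The functions (4) sum to at most $p$. Hence the derivative bound holds with the same $C$.

*The error.* Fix $\theta$ and $\mathbf s$, and count the pieces for which (4) is nonzero at $\theta$. In each of the two terms one of the cells must be heavy, which leaves at most $2\Lambda^{18|\mathbf s|}$ choices of the term and of $(a^0,h^0)$. Since $b_i^0\in[0,11)$, there are at most $11^n\Lambda^{2|\mathbf s|}$ choices of $b^0$. The condition $\theta'\in[-1,11]^n$ then leaves at most $13^n$ choices of $w^0$.

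Each of these pieces has error at most $\Lambda^{-22|\mathbf s|}\Lambda^{|\mathbf s|-N}$ at $\theta$. The other pieces have error zero there. By (2), the total error is at most

$$2\cdot143^n\sum_{\mathbf s\ne0}\Lambda^{-|\mathbf s|-N}\le\Lambda^{-N}.\qquad∎$$

**Proof of Theorem 3.1.** Apply Lemma 3.3 to each product and add the results. The errors sum to at most $\rho\Lambda^{-N}$. The derivative bounds sum to $C\Lambda^{2j_i}\mathcal A_{\mathbf j}\mathcal TM\le C\Lambda^{2j_i}$. ∎

## 4 Hard instances

### 4.1 From sparse systems to point sets

A *$\Delta$-sparse system* consists of strict inequalities $\langle c_k,t\rangle>0$, $k\in[K]$, in variables $t\in\mathbb R^n$. We require that $c_k\in\{0,\pm1\}^n$, and that the supports $V_k$ of these vectors are distinct and have size $\Delta$. Let $\mathrm{sat}(t)$ be the number of inequalities that $t$ satisfies.

Let $D\ge\max(4,\Delta)$. The system has *$D$-local value at least $\sigma$* if, for all large integers $q$, there are probability distributions $\mu_V$ on $\{-q,\dots,q\}^V$, one for each $V\subseteq[n]$ with $|V|\le D$, such that:

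(i) for $U\subseteq V$, the marginal of $\mu_V$ on $U$ is within total variation distance $O(1/q)$ of $\mu_U$;

(ii) $\sum_k\Pr_{t\sim\mu_{V_k}}[\langle c_k,t\rangle>0]\ge\sigma$.

This is an approximate Sherali–Adams solution. In this subsection the system is fixed, and implied constants may depend on it.

**Proposition 4.1** *Suppose that a $\Delta$-sparse system has $D$-local value at least $\sigma$, and let $d\ge11n$. For all large $m$ there is an instance with $m$ points in $\mathbb R^d$ with the following property. Every linear relaxation $Q$ of size at most $m^{D/(272\Delta)}$ admits a subsample $W$ of $K$ points such that*

$$\mathrm{lp}_Q(W)\ge\sigma-m^{-1/(102\Delta)},$$

*and the separable subsets of $W$ correspond exactly to the feasible subsystems.*

**Proof.** Let $q=\lfloor(m/K)^{1/(33\Delta)}\rfloor$. For large $m$ we have $q\ge m^{1/(34\Delta)}$, so the size $\rho$ of $Q$ is at most $q^{D/8}$.

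*The instance.* Let $\Omega_q$ be the set of points of $\Omega$ whose coordinates are multiples of $q^{-3}$. For $A\in\Omega_q$ and $k\in[K]$, consider the linear form in $11n+1$ variables

$$\ell_{k,A}(h,w,s)=\sum_ic_{k,i}\big(\langle a_i,h_i\rangle+b_is-w_i\big).$$

It depends on only $11\Delta$ coordinates of $A$, so there are at most $Kq^{33\Delta}\le m$ distinct forms. The coefficients of $w$ show that distinct forms are not proportional.

Regard these as forms on $\mathbb R^{d+1}$, and choose a basis in which all their last coefficients are nonzero. Each form is then a nonzero multiple of $(\mathbf x,1)$ for some $\mathbf x\in\mathbb R^d$. Colour $\mathbf x$ blue if the multiple is positive, and red otherwise. The points are distinct, and a set of them is separable exactly when its forms can be made positive simultaneously. Add arbitrary further points to reach $m$ points. These will never be selected below.

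Let $W_A$ consist of the points given by $\ell_{1,A},\dots,\ell_{K,A}$. The map $(h,w,s)\mapsto(\langle a_i,h_i\rangle+b_is-w_i)_i$ is onto $\mathbb R^n$, so the separable subsets of $W_A$ correspond to the feasible subsystems. Put $\tau=\max_A\mathrm{lp}_Q(W_A)$. It suffices to prove that $\tau\ge\sigma-q^{-1/3}$. Since $\sigma\le K$, we may assume that $\tau<K$.

*The slack function.* For $H=(h,w)\in\Omega$, let $z^H$ select the points whose forms exceed $q^{-2}/2$ at $(h,w,1)$. This is a separable set. For $A\in\Omega$, let $\tilde A\in\Omega_q$ be obtained by rounding down, and put

$$M(A,H)=\frac{\tau-z^H(W_{\tilde A})}{K}\in[0,1].$$

By Lemma 2.4, $M$ is a sum of $\rho+1$ products of nonnegative Borel functions with finitely many values. Each product is at most 1, so both factors can be scaled into $[0,1]$.

Let $t\in\{-q,\dots,q\}^n$, and suppose that $g(A,H)=t/q^2$. Then $\ell_{k,\tilde A}(h,w,1)$ is within $11\Delta q^{-3}$ of $\langle c_k,t\rangle/q^2$. For $q>22\Delta$ this gives $z^H(W_{\tilde A})=\mathrm{sat}(t)$. Therefore

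$$\mathcal TM(t/q^2)=\frac{\tau-\mathrm{sat}(t)}{K}\;\mathcal T1(t/q^2).\tag{5}$$

Here $\mathcal T1(0)$ is a positive constant, and Lemma 3.2 gives $\mathcal T1(t/q^2)=\mathcal T1(0)+O(1/q)$.

*Functions of few variables.* Apply Theorem 3.1 with $N=\lfloor(D/4)\log_\Lambda q\rfloor$. The error is $O(q^{-D/8})=O(q^{-1/2})$.

For $|\mathbf j|\le N$, the set $V(\mathbf j)=\{i:\Lambda^{j_i}>q^{1/4}\}$ has at most $D$ elements. For $i\notin V(\mathbf j)$ we have $|\partial_iF_{\mathbf j}|=O(q^{1/2})$. The coordinates of $t/q^2$ are at most $1/q$ in absolute value. Replacing those outside $V(\mathbf j)$ by zero therefore changes $F_{\mathbf j}(t/q^2)$ by $O(q^{-1/2})$. There are $O(\log^nq)$ vectors $\mathbf j$, so (5) yields

$$\tau-\mathrm{sat}(t)=\sum_{|V|\le D}G_V(t)+O(q^{-1/2}\log^nq)\tag{6}$$

uniformly on $\{-q,\dots,q\}^n$. Each $G_V$ is nonnegative and depends only on $t_V$. Nonnegativity and (6) also give $G_V=O(1)$.

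*Using the local distributions.* For a function $f$ on $\{-q,\dots,q\}^n$, let $\lambda_f(U)$ be its expectation when $t_U\sim\mu_U$ and the other coordinates are zero. Define the linear functional

$$\phi(f)=\sum_{|V'|\le D}\ \sum_{U\subseteq V'}(-1)^{|V'\setminus U|}\lambda_f(U).$$

Clearly $|\phi(f)|\le3^n\|f\|_\infty$.

Suppose that $f$ depends only on $t_V$, where $|V|\le D$. By (i), $\lambda_f(U)=\lambda_f(U\cap V)+O(\|f\|_\infty/q)$. After this substitution the inner sum vanishes unless $V'\subseteq V$, and Möbius inversion gives

$$\phi(f)=\mathbb E_{\mu_V}f+O(\|f\|_\infty/q).$$

Apply $\phi$ to (6) and use (ii). We obtain $\tau-\sigma\ge-O(q^{-1/2}\log^nq)$, which is at least $-q^{-1/3}$ for large $q$. ∎

### 4.2 Majority inequalities

The next lemma uses the local distributions of Benabbas, Georgiou, Magen, and Tulsiani [2]. Majority constraints were used for halfspace learning in [9]. We include the proof for completeness.

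**Lemma 4.2** *For every $\varepsilon>0$ there are $\Delta$ and $\beta>0$ such that, for all large $n$, some $\Delta$-sparse system satisfies $\max_t\mathrm{sat}(t)\le(\frac12+\varepsilon)K$ and has $\lfloor\beta n/4\rfloor$-local value at least $(1-\varepsilon/2)K$.*

**Proof.** Choose an odd $\Delta\ge3$ with $1/(\Delta+1)\le\varepsilon/2$. Let $K=\kappa n$ for a large integer $\kappa=\kappa(\varepsilon)$. Choose the vectors $c_k$ independently and uniformly among those in $\{0,\pm1\}^n$ with $\Delta$ nonzero entries.

Condition on the pairs $\pm c_k$. Their hyperplanes cut $\mathbb R^n$ into at most $(e\kappa)^n$ open regions, and $\mathrm{sat}$ attains its maximum in one of them. In each region, $\mathrm{sat}$ is binomial with parameters $K$ and $1/2$. The required upper bound therefore fails with probability at most $(e\kappa)^n\exp(-2\varepsilon^2\kappa n)=o(1)$.

Next, consider the event that some $f$ inequalities involve at most $(\Delta-5/4)f$ variables. Exposing their variables one at a time bounds its probability by

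$$(eK/f)^f\,2^{\Delta f}\,(2\Delta f/n)^{5f/4}=\big(C_\varepsilon(f/n)^{1/4}\big)^f .$$

For small $\beta$, the sum of these bounds over $1\le f\le\beta n$ is at most $1/3$. Fix a system for which none of these bad events occurs. Its supports are distinct, by the case $f=2$. Moreover, for any set $F$ of inequalities with $1\le|F|\le\beta n$, more than $(\Delta-5/2)|F|$ variables occur in exactly one member of $F$.

Define a distribution on $\{\pm1\}^{V_k}$ as follows. With probability $1/(\Delta+1)$, all the products $c_{k,i}t_i$ equal $-1$. Otherwise they are uniform subject to having sum $1$. Their sum has mean $0$ and second moment $\Delta$, so by symmetry every pair of coordinates is uniform. Let $p_k$ be the density of this distribution with respect to the uniform one.

For $|V|\le\beta n/4$, call $F$ a *$V$-core* if $|F|\le\beta n$ and each member of $F$ has at least three variables that lie in $V$ or occur in another member. A nonempty core satisfies

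$$(\Delta-5/2)|F|<(\Delta-3)|F|+|V|,$$

so $|F|<2|V|$. It follows that the union of two $V$-cores is a $V$-core. Let $F(V)$ be the largest one. Then $F(U)\subseteq F(V)$ for $U\subseteq V$, and $F(U)=\emptyset$ for $|U|\le1$.

Let $\mu_V$ be the marginal on $V$ of the measure on $\{\pm1\}^n$ with density $\prod_{k\in F(V)}p_k$. To compute its marginal on $U\subseteq V$, repeatedly delete a factor that has at most two variables in $U$ or in other remaining factors. Averaging this factor over its other variables gives $1$, so the marginal does not change. No member of $F(U)$ is ever deleted, and the process ends at a $U$-core, hence at $F(U)$. The marginal is therefore exactly $\mu_U$.

Taking $|U|\le1$ shows that each $\mu_V$ is a probability distribution with unbiased coordinates. Since $k\in F(V_k)$, under $\mu_{V_k}$ the sum $\langle c_k,t\rangle$ takes only the values $1$ and $-\Delta$. Its mean is zero, so it equals $1$ with probability $\Delta/(\Delta+1)$. ∎

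**Proof of Theorem 2.1.** Apply Proposition 4.1 to the system of Lemma 4.2, with $n=\lfloor d/11\rfloor$ and $D=\lfloor\beta n/4\rfloor$. For large $d$ we have $D/(272\Delta)\ge cd$, where $c>0$ depends only on $\varepsilon$. For large $m$, the error term is less than $\varepsilon K/2$. ∎

### 4.3 S,T-inequalities

We use a real analogue of the parity systems on expanders that appear in [10].

**Proof of Theorem 2.2.** There is a constant $\gamma>0$ such that, for all large even $K$, some simple cubic graph on $[K]$ has at least $\gamma|X|$ edges leaving every vertex set $X$ with $|X|\le K/2$ [4]. Take the largest even $K$ for which $n=3K/2$ is at most $d/11$.

Orient the edges and give each a flow variable. For each vertex $k$, require that the net outflow at $k$ be positive. This is a 3-sparse system. It is infeasible because the net outflows sum to zero.

For each $k$, routing along a spanning tree gives an integer flow $t^k$ with net outflow $1$ at every vertex other than $k$. Its entries are at most $K$ in absolute value. In particular, the system is minimally infeasible.

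Let $D=\lfloor\gamma K/5\rfloor$, and delete a set $V$ of at most $D$ edges. The components with at most $K/2$ vertices contain at most $2|V|/\gamma<K$ vertices in total. Hence there is a component $C(V)$ with more than $K/2$ vertices. Choose $k(V)\in C(V)$. Note that $C(V)\subseteq C(U)$ for $U\subseteq V$.

Let $\xi$ be a random circulation whose coefficients in a basis of fundamental cycles are independent and uniform in $\{1,\dots,\lfloor q/(2n)\rfloor\}$. Adding a fixed integer circulation changes its law by $O(1/q)$ in total variation. Let $\mu_V$ be the law of $t^{k(V)}+\xi$ restricted to $V$. For large $q$ its values lie in $\{-q,\dots,q\}^V$.

If $U\subseteq V$, then $k(U)$ and $k(V)$ are joined by a path that avoids $U$. Adding a flow of value $\pm K$ along this path turns $t^{k(V)}-t^{k(U)}$ into an integer circulation, without changing it on $U$. This proves (i).

Deleting $V_k$ isolates $k$, so $k(V_k)\ne k$. The $k$th inequality therefore holds surely under $\mu_{V_k}$, and (ii) holds with $\sigma=K$.

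Proposition 4.1 now gives a minimal inseparable set $W$ with $\mathrm{lp}_Q(W)\ge|W|-m^{-1/306}$ whenever $Q$ has size at most $m^{D/816}$. For large $d$, the number $D$ is at least an absolute constant times $d$. ∎

## 5 Random instances

We now prove Theorem 2.3. Constants may depend on $d$ and on the distribution. After an affine change of coordinates, the cube in the hypothesis is $[0,1]^d$. Divide it into $N=L^d$ equal cubes, where $L=\lfloor(m/\log^2m)^{1/d}\rfloor$.

The distribution is a mixture in which one component, of constant weight, is uniform in position and colour. With probability $1-o(1)$, each small cube $s$ receives a blue point and a red point from this component. Call the first such points $\mathbf b_s$ and $\mathbf r_s$. Conditionally on their existence, they are independent and uniform in their cubes.

For an affine function $h$ that does not vanish on the sample, define $v_h\in\{0,\pm1\}^N$ by

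$$v_h(s)=\tfrac12\big(\mathrm{sign}\,h(\mathbf b_s)-\mathrm{sign}\,h(\mathbf r_s)\big).$$

Put $T=m^{1/2-1/(2d)}\log m$ and $q=\lfloor N/(T\log^3m)\rfloor$. Let $\mathcal H$ consist of the $\Theta(q^d)$ functions

$$h(x)=qx_d-\sum_{i<d}\gamma_ix_i-\gamma_d,$$

where $\gamma\in\mathbb Z^d$, $0\le\gamma_i\le q/(4d)$ for $i<d$, and $q/4\le\gamma_d\le q/2$. Each is negative on the bottom facet of the unit cube and positive on the top facet. Below, $\mathbb E_h$ denotes the average over $\mathcal H$.

We test $v_h$ against the vector $u_h(s)=\psi(h(\mathbf b_s))$, where

$$\psi(t)=\int_1^2\sin(2\pi\xi t)\,d\xi .$$

**Lemma 5.1** *With probability $1-o(1)$, the following hold.*

*(a) The average $\Gamma=\mathbb E_h\langle u_h,v_h\rangle$ is $\Omega(N/q)$.*

*(b) Every probability vector $\omega$ on $\mathcal H$ satisfies*

$$\Big\|\sum_h\omega_hu_h\Big\|_2^2=O\Big(\frac Nq\|\omega\|_2^2\log m+\log^3m\Big).$$

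**Proof.** (a) Let $\Psi(t)=\int_1^2\cos(2\pi\xi t)/(2\pi\xi)\,d\xi$. Then $\Psi'=-\psi$ and $\Psi(0)>0$. Both $\psi(t)$ and $\Psi(t)$ are $O(1/(1+|t|))$.

If $\bar\sigma\in[-1,1]$ is the mean of $\mathrm{sign}\,h$ on the cube $s$, then $u_h(s)v_h(s)$ has expectation $\frac N2\int_s\psi(h)(\mathrm{sign}\,h-\bar\sigma)$. On a vertical segment of $s$, substitute $t=h(x)$, so that $dx_d=dt/q$, and use

$$\int_{t_0}^{t_1}\psi(t)(\mathrm{sign}\,t-\bar\sigma)\,dt=2\Psi(0)\,\mathbf 1[t_0<0\le t_1]+O(|\Psi(t_0)|+|\Psi(t_1)|).$$

On each vertical line, exactly one of the $L$ segments contributes the main term. Averaged over $\gamma_d$, the errors on that line total $O(L\log q/q)$. This is $o(1)$ because $d\ge2$. Hence $\Gamma$ has mean $(\Psi(0)+o(1))N/q$.

Also, $\Gamma$ is a sum of $N$ independent terms. Each is $O(\log q/q)$, again by averaging over $\gamma_d$. Chebyshev's inequality proves (a).

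(b) Put $f_\omega=\sum_h\omega_h\,\psi\circ h$, and let $\hat\omega$ be the trigonometric polynomial with coefficient $\omega_h$ at frequency $\gamma$. The transform $\hat\psi$ is bounded and supported on $1\le|\xi|\le2$. Plancherel's theorem in the vertical direction gives

$$\int_{[0,1]^d}f_\omega^2\le\frac{O(1)}q\int_{1\le|\xi|\le2}\int_{[0,1]^{d-1}}|\hat\omega(\xi x',\xi)|^2\,dx'\,d\xi=O\big(\|\omega\|_2^2/q\big).\tag{7}$$

The last step is a change of variables followed by Parseval's identity on $[-2,2]^d$.

We transfer (7) to the sample by Maurey's empirical method, as in [21]. For each dyadic $\eta\in[1/m,1]$, let $k=\lceil64\eta^{-2}\ln m\rceil$. There are at most $|\mathcal H|^k$ averages $f$ of $k$ functions of the form $\psi\circ h$. For each of them put $E_f=\{x\in[0,1]^d:|f(x)|\ge\eta/2\}$.

A sum $Y$ of independent indicators satisfies $\Pr[Y\ge2\mathbb EY+\lambda]\le e^{-\lambda}$. So with probability $1-o(1)$, for all $\eta$ and $f$,

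$$\#\{s:\mathbf b_s\in E_f\}\le2N\,\mathrm{vol}(E_f)+2k\ln|\mathcal H|.\tag{8}$$

Given $\omega$, form $f$ from $k$ independent draws from $\omega$. At any fixed point, Hoeffding's inequality bounds the probability of $|f-f_\omega|>\eta/4$ by $2m^{-2}$. Hence some $f$ is within $\eta/4$ of $f_\omega$ at every $\mathbf b_s$, and also outside a set of volume $1/m$. For this $f$ we have $\mathrm{vol}(E_f)\le1/m+16\eta^{-2}\int f_\omega^2$. By (7) and (8),

$$\eta^2\,\#\{s:|f_\omega(\mathbf b_s)|\ge\eta\}=O\big(N\|\omega\|_2^2/q+\log^2m\big).$$

Sum over the $O(\log m)$ values of $\eta$. Points with $|f_\omega(\mathbf b_s)|<2/m$ contribute $O(1)$ in total. ∎

**Proof of Theorem 2.3.** For $y\in\{\pm1\}^N$, let $W_y$ consist of the pairs $\mathbf b_s,\mathbf r_s$ with $y_s=1$. An affine function $h$ classifies correctly $\frac12|W_y|+\frac12\langle\mathbf 1+y,v_h\rangle$ of these points.

Over all affine $h$ there are $O(m^d)$ vectors $v_h$. Each has $O(L^{d-1})$ nonzero entries, since a hyperplane meets $O(L^{d-1})$ small cubes. Call $y$ *good* if $|\langle y,v_h\rangle|\le T$ for all $h$. By Hoeffding's inequality, all but a fraction $\exp(-\Omega(\log^2m))$ of the vectors $y$ are good.

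Exchanging $\mathbf b_s$ and $\mathbf r_s$ preserves their joint law and changes the sign of $v_h(s)$. Thus $\mathbf 1$ is good with probability $1-o(1)$. Fix a sample for which $\mathbf 1$ is good and Lemma 5.1 holds.

Let $Q$ be as in the theorem. We may assume that its size $\rho$ is at most $m^d$. For good $y$ we have $\mathrm{lp}_Q(W_y)\le\frac12|W_y|+2T$. For such $y$ and for $h\in\mathcal H$, Lemma 2.4 gives

$$M(y,h):=2T-\tfrac12\langle\mathbf 1+y,v_h\rangle=\sum_r\alpha_r(y)\beta_r(h)\le3T,$$

with at most $\rho+1$ terms. Discard those with $\beta_r\equiv0$, scale so that $\max_h\beta_r(h)=1$, and put $\bar\beta_r=\mathbb E_h\beta_r(h)$. Then $\alpha_r(y)\le3T$ and $\sum_r\alpha_r(y)\bar\beta_r\le3T$. By the Cauchy–Schwarz inequality,

$$\sum_r\alpha_r(y)\sqrt{\bar\beta_r}\le3T\sqrt{\rho+1}.$$

The probability vector $\omega_r=\beta_r/(|\mathcal H|\bar\beta_r)$ satisfies $\|\omega_r\|_2^2\le1/(|\mathcal H|\bar\beta_r)$. Put $\bar u_r=\sum_h\omega_r(h)u_h$. All but a fraction $\exp(-\Omega(\log^2m))$ of the vectors $y$ are good and satisfy $|\langle y,\bar u_r\rangle|\le\|\bar u_r\|_2\log m$ for every $r$. For these $y$, Lemma 5.1(b) gives

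$$\big|\mathbb E_h\langle y,u_h\rangle M(y,h)\big|=\Big|\sum_r\alpha_r(y)\bar\beta_r\langle y,\bar u_r\rangle\Big|=O\bigg(T\log^{3/2}m\,\sqrt{\frac{N(\rho+1)}{q|\mathcal H|}}+T\log^{5/2}m\bigg).$$

The quantity $\mathbb E_h\langle y,u_h\rangle M(y,h)$ is defined for every $y$ and is bounded by a polynomial in $m$. Its mean over all $y$ is $-\Gamma/2$, and the exceptional $y$ contribute $o(1)$. By Lemma 5.1(a), the displayed upper bound is therefore $\Omega(N/q)$.

Since $N/q\sim T\log^3m$, the second term of that bound is negligible. The first term then gives

$$\rho+1=\Omega(|\mathcal H|/T)=\Omega\big(m^{d/2+1/(2d)}/\log^{6d+1}m\big).\qquad∎$$

## 6 Concluding remarks

In large fixed dimension, three tasks all have worst-case linear formulation size $m^{\Theta(d)}$: beating ratio 2 by a fixed amount, estimating the number of outliers within a small power of $m$, and implying the $S,T$-inequalities. The size of the formulation of [7] is thus necessary for its strength, up to a constant factor in the exponent.

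These bounds concern one relaxation that serves all subsamples. They do not bound the running time of a method that generates cuts for a single objective. The constants $c$ obtained here are very small, and we have not tried to optimize them.

We leave open whether Theorems 2.1 and 2.2 hold for semidefinite relaxations. We also leave open the exponent for exact formulations on random data, which Theorem 2.3 and (1) place between $d/2+1/(2d)$ and $d$.
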